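\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\0}{\mathbf{0}}

\begin{document}
\title[TOT in deterministic linear time]{Tensor optimal transport in\\ deterministic linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider optimal transport for $d$ measures on $n$ points, with an arbitrary cost tensor whose $N=n^d$ entries have range $\omega$. We give a deterministic algorithm that finds a coupling within $\delta$ of the optimum in $O(N)$ operations whenever $\delta\ge\omega N^{-1/\log\log N}$. The implied constant is absolute, and the bound is optimal. More generally, $L$ bits of accuracy cost $O(N(1+L\log L/\log N))$ operations in a wide range of $L$. Earlier bounds for $d\ge3$ exceed $N$ by a factor of at least $\min(\omega/\delta,\sqrt n)$.
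\end{abstract}
\keywords{Tensor optimal transport, multimarginal transport, linear time algorithm, cutting plane method, derandomization}
\subjclass[2020]{15A69, 49Q22, 68W40, 90C05}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\bp_1,\bp_2\in\R^n_+$ be probability vectors on $[n]=\{1,\dots,n\}$. The discrete optimal transport problem asks for a nonnegative matrix of least cost with these row and column sums. Suppose that the costs lie in an interval of length $\omega$ and that an additive error $\delta$ is allowed. The problem can be solved by Sinkhorn scaling \cite{AWR17}, or combinatorially in $O(n^2\omega/\delta+n\omega^2/\delta^2)$ operations \cite{LMR19}. Flow algorithms reach inverse polynomial error in randomized time $\widetilde O(n^2)$ \cite{BLN20} and in deterministic time $n^{2+o(1)}$ \cite{BCK23}. (Here $\widetilde O$ hides logarithmic factors.)

This paper deals with any number $d\ge2$ of probability vectors $P=(\bp_1,\dots,\bp_d)$. Let $\rU(P)$ be the set of nonnegative tensors in $\otimes^d\R^n$ whose $j$-th marginal is $\bp_j$ for each $j\in[d]$. For a cost tensor $\cC$ the tensor optimal transport problem (TOT) is
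\[
\tau(\cC,P)=\min\{\langle\cC,\cU\rangle,\ \cU\in\rU(P)\}.
\]
Put $N=n^d$ and $\omega=\max\cC-\min\cC$. We look for
\begin{equation}\label{goal}
\cB\in\rU(P)\quad\text{with}\quad\langle\cC,\cB\rangle\le\tau(\cC,P)+\delta .
\end{equation}

Friedland \cite{Fri20} solved \eqref{goal} by tensor scaling in $O(\omega^3d^4n^{d+1}\log n/\delta^3)$ operations. Lin, Ho, Cuturi and Jordan \cite{LHCJ22} proved the bounds $\widetilde O(d^3N(\omega/\delta)^2)$ and $\widetilde O(d^3Nn^{1/3}(\omega/\delta)^{4/3})$, and showed that TOT is not a flow problem for $d\ge3$. Tupitsa et al.\ \cite{TDGU20} obtained $\widetilde O(d^3N\sqrt n\,\omega/\delta)$. The best bounds that we know in the literature are those of Augustino et al.\ \cite{ASA26}. They give a deterministic algorithm with $O(d^2N(\omega/\delta)\log N)$ operations and a randomized one with $\widetilde O(d^2N\omega/\delta)$. They also note that the interior point method of \cite{LS19} takes $\widetilde O(d^{O(1)}N\sqrt n)$ operations, and they prove that $\Omega(N/\log^2n)$ costs must be read when $d$ is fixed.

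Our main result is Theorem \ref{main}. With $L=\log(\omega/\delta)$, it solves \eqref{goal} in
\begin{equation}\label{bound}
O\Bigl(N\Bigl(1+\frac{L\log L}{\log N}\Bigr)\Bigr)
\end{equation}
operations in each of the following cases. Here $\kappa>0$ and $d_0$ are absolute constants.
\begin{enumerate}[\upshape (I)]
\item $d\ge2$ and $L\le\kappa\log N$. The algorithm is deterministic.
\item $d\ge d_0$ and $L\le N^\kappa$. The algorithm is deterministic.
\item $d\ge5$ and $L\le N^\kappa$. The algorithm is randomized, its answer is always correct, and \eqref{bound} bounds its expected cost.
\end{enumerate}
In particular, for every $d$ and every $\delta\ge\omega N^{-1/\log\log N}$, the bound of \cite{Fri20} can be replaced by $O(n^d)$, deterministically. Theorem \ref{lower} gives the matching lower bound $\Omega(n^d)$, even for algorithms with sparse output.

Our constants, including $d_0$ and $1/\kappa$, are very large, and we make no claim of practicality. We obtain no improvement when $d\le4$ and $\delta<\omega N^{-\kappa}$.

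\subsection{Summary of the paper}
In Section \ref{sec:pen} we replace the marginal conditions by a penalty and solve subproblems that involve few entries of $\cC$. The tools of that section are known.

Section \ref{sec:mix} contains the main results. We keep a strictly feasible dual point and move it toward solutions of the subproblems, as in the in-out separation of Ben-Ameur and Neto \cite{BN07}. In one phase no slack falls by more than a factor of $2$. Hence over $O(L)$ phases each slack doubles only $O(L)$ times. Updating a slack only when it changes by a constant factor is an idea from robust interior point methods \cite{BLN20}. The new ingredient is a deterministic recursion that keeps all slacks positive at amortized cost $O(1)$ per doubling. It uses certificates in the manner of kinetic data structures \cite{BGH99}. A further factor $\log N/\log L$ is saved by table look-up, which goes back to \cite{ADKF70} and to the graph compression of Feder and Motwani \cite{FM95}.

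Appendix \ref{app} replaces the recursion by a randomized construction, which gives case (III).

\section{Penalty relaxation}\label{sec:pen}
\subsection{Normalization and duality}
We count operations on a random access machine. Arithmetic, square roots and comparisons of real numbers have unit cost. So do rounding a real number to a floating point number of $O(\log N)$ bits, and the usual operations on words of $O(\log N)$ bits. In case (III) drawing a random index has unit cost too. Logarithms are to base $2$, and $\log^+x=\log\max(x,1)$.

Fix the constants
\begin{equation}\label{const}
B=(1760\cdot40^{10})^3,\qquad k=B^{2/3},\qquad\varepsilon=\frac1{8B},\qquad d_0=\frac{10}\varepsilon .
\end{equation}
We take $\kappa$ sufficiently small in terms of them. We may assume that $N$ is large, since problems of bounded size are solved by enumerating bases. After an affine change of the costs, their range is $[1,2]$ and $\delta=2^{-L}$. By decreasing $\delta$ we may assume that $L$ is an integer and $L\ge\log N/\log\log N$. This changes \eqref{bound} by at most a constant factor. Then $d\le\log N\le L^2$. We write $O^*$ to hide factors $L^{O(1)}$, and we put
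\[
\eta=2^{-64L},\qquad D=dn,\qquad\Y=[-2,2]^D .
\]

Let $\bp\in\R^D$ be the concatenation of $\bp_1,\dots,\bp_d$. For an entry $e=(i_1,\dots,i_d)\in[n]^d$ let $\ba_e\in\{0,1\}^D$ be the concatenation of the unit vectors with indices $i_1,\dots,i_d$. The \emph{slack} of $e$ at $\y$ is
\[
s_e(\y)=c_e-\langle\ba_e,\y\rangle .
\]
On $\Y$ we have $|s_e|\le2d+2$. If all slacks at $\y$ are nonnegative, then $\langle\bp,\y\rangle\le\tau(\cC,P)$. For a nonnegative tensor $\cX=[x_e]$ with marginals $\bm_1,\dots,\bm_d$ define
\[
G(\cX)=\max_{\z\in\Y}\Bigl(\langle\bp,\z\rangle+\sum_ex_es_e(\z)\Bigr)=\langle\cC,\cX\rangle+2\sum_{j=1}^d\|\bm_j-\bp_j\|_1 .
\]
The next lemma is the rounding procedure of \cite{AWR17,Fri20,LHCJ22}. It is combined with a similar penalty in \cite{ASA26}.

\begin{lemma}\label{round}
Let $\cX\ge0$ be given by a list of $m$ nonzero entries. In $O(N+dm)$ operations one can find $\cB\in\rU(P)$ with $\langle\cC,\cB\rangle\le G(\cX)$.
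\end{lemma}
\begin{proof}
For $j=1,\dots,d$ in turn, scale down to its prescribed mass each slice of mode $j$ that exceeds it. Step $j$ removes mass at most $\|(\bm_j-\bp_j)_+\|_1$. The resulting tensor $\cG\le\cX$ has marginals $\bq_j\le\bp_j$. As $1-\|\cX\|_1\le\|(\bp_1-\bm_1)_+\|_1$, the missing mass $h=1-\|\cG\|_1$ is at most $\sum_j\|\bm_j-\bp_j\|_1$.

If $h=0$ let $\cB=\cG$. Otherwise let $\cB=\cG+h^{1-d}\otimes_{j=1}^d(\bp_j-\bq_j)$. Then $\cB\in\rU(P)$ and $\langle\cC,\cB\rangle\le\langle\cC,\cX\rangle+2h$. Forming the tensor product one factor at a time takes $O(N)$ operations.
\end{proof}

\subsection{Sparse subproblems}
Fix $\beta\in[0,2d]$. A \emph{proposal} for a set $W\subset[n]^d$ is a point $\z\in\Y$ with
\[
\langle\bp,\z\rangle\ge\beta,\qquad s_e(\z)\ge-\eta\quad\text{for }e\in W.
\]
A \emph{certificate} is a tensor $\cX\ge0$ with $G(\cX)\le\beta+\eta$.

We use two published results. Consider a bilinear zero-sum game with payoffs in $[-R,R]$, in which one player has $m$ pure strategies. Then $O(R^2\eta^{-2}\log(2m))$ rounds of multiplicative weights against best responses give a pair of strategies with duality gap at most $\eta$ \cite{FS99}.

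The second result is Vaidya's deterministic cutting plane method \cite{Vai96}. It starts from a cube of side $R$ in $\R^m$ and queries points. Suppose that every query is answered by a halfspace not containing it. Then after $O(m\log(mR/\varrho))$ queries, with $O(m^3)$ operations for each, the intersection of the cube with these halfspaces contains no ball of radius $\varrho$.

\begin{lemma}\label{sparse}
\begin{enumerate}[\upshape (a)]
\item Given $W$, one can find a proposal for $W$ or a certificate supported in $W$ in $O^*(\eta^{-4}(|W|+D))$ operations.
\item There is a procedure that receives sets $W_1\subset W_2\subset\cdots$ one at a time. It answers $W_i$ with a proposal $\z_i$ for $W_i$, or stops with a certificate supported in $W_i$. Assume that $\z_i$ is never a proposal for $W_{i+1}$. Then it makes $O^*(n)$ proposals and uses $O^*(n\max_i|W_i|+n^4)$ operations in all.
\end{enumerate}
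\end{lemma}
\begin{proof}
(a) Let $\Gamma=2d/\eta$. Consider the game with payoff $\langle\bp,\z\rangle+\sum x_es_e(\z)$, where $\z\in\Y$, and $\cX\ge0$ is supported in $W$ with $\|\cX\|_1\le\Gamma$. The minimizer has $|W|+1$ pure strategies, and the payoffs are $O(d\Gamma)$ in absolute value. A round takes $O(d|W|+D)$ operations. We obtain $\cX$ and $\z$ with
\[
G(\cX)\le\langle\bp,\z\rangle-\Gamma v+\eta,\qquad v=\max\bigl(0,\max_{e\in W}(-s_e(\z))\bigr).
\]
If $\cX$ is not a certificate, then $\langle\bp,\z\rangle-\Gamma v>\beta\ge0$. As $\langle\bp,\z\rangle\le2d$, we get $v<\eta$. So $\z$ is a proposal.

(b) Run Vaidya's method on $\Y$ with $\varrho=\eta/(8d)$. If a query is not a proposal for the current set, answer with a violated inequality. Otherwise output the query, wait for the next set, and then answer with a violated inequality.

Suppose that the method ends, which happens after at most $Q=O^*(n)$ queries. Let $W_0$ be the set of entries used in the answers. The proposals for $W_0$ contain no ball of radius $\varrho$. Hence no $\z\in\Y$ satisfies both $s_e(\z)\ge0$ on $W_0$ and $\langle\bp,\z\rangle\ge\beta+\eta/2$. Indeed, for such $\z$ the cube $(1-\varrho)\z+\varrho\Y$ would consist of proposals for $W_0$.

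By linear programming duality, some $\cX\ge0$ supported in $W_0$ has $G(\cX)<\beta+\eta/2$. Its entries are at most $2d+1$, because $c_e\ge1$. The function $G$ is $(2d+2)$-Lipschitz for $\|\cdot\|_1$. So the certificates in $[0,2d+2]^{W_0}$ contain a cube of side $\eta/(8dQ)$. A second run of Vaidya's method, with subgradients of $G$, finds a certificate in $O^*(n^4)$ operations.
\end{proof}

\section{Mixing of dual points}\label{sec:mix}
We view a tensor as a matrix with rows $I\in[n]^{\lceil d/2\rceil}$ and columns $j\in[n]^{\lfloor d/2\rfloor}$. The number $M$ of columns satisfies $N^{1/3}\le M\le N^{1/2}$. For $e=(I,j)$ we can write
\[
\langle\ba_e,\bh\rangle=u_I(\bh)+v_j(\bh).
\]
For a given $\bh$, all the numbers $u_I(\bh)$ and $v_j(\bh)$ are found in $O(N^{2/3})$ operations.

Cut every row into \emph{segments} of $b$ consecutive entries, the last one possibly shorter. The \emph{position} of a segment is its set of columns.

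\subsection{Packed slacks}
We first show that approximate slacks can be updated in less than one operation per entry. The nested precisions in the proof resemble those of fast gcd algorithms \cite{Sch71}.

\begin{lemma}\label{pack}
There is an integer $b=\Theta(\log N/\log L)$ with the following property. Suppose that points $\y^0=\0,\y^1,\dots$ of $\Y$ are received one at a time, with indices $t\le64L$, and that $s_e(\y^{t+1})\ge s_e(\y^t)/2$ for all $e$ and $t$. After receiving $\y^t$ one can produce numbers $r_e$ with
\begin{equation}\label{re}
2s_e(\y^t)\le r_e\le4s_e(\y^t),
\end{equation}
such that the numbers of each segment are encoded in one word of at most $\varepsilon\log N$ bits. The total number of operations is bounded by \eqref{bound}.
\end{lemma}
\begin{proof}
All slacks lie in $[\eta,2d+2]$. Let $\lambda$ be the least power of two with $\lambda\ge\log L$, and let $\epsilon_i=2^{-3\cdot2^i}$. An \emph{$i$-float} is a floating point number with a mantissa of $5\cdot2^i+1$ bits and an exponent of absolute value $O(L)$. Rounding to an $i$-float has relative error at most $\epsilon_i/4$. An $i$-float occupies at most $C_0\max(2^i,\lambda)$ bits, for an absolute constant $C_0$.

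Let $m$ be maximal with $C_02^m\le\varepsilon\log N$. As $\kappa$ is small, $\lambda\le2^m$. Put $b_i=2^m/\max(2^i,\lambda)$ for $0\le i\le m$, and $b=b_0$. We keep $m+1$ copies of the slack matrix. Copy $i$ consists of $i$-floats, with one word for each segment of length $b_i$. It is renewed when $2^i$ divides $t$, and copies are renewed in order of decreasing $i$. We claim that on renewal copy $i$ has relative error at most $\epsilon_i$.

Copy $m$ is computed from $\cC$ in $O(N)$ operations. Let $i<m$. Copy $i+1$ was last renewed at a time $t'\in\{t,t-2^i\}$. Put $\bh=\y^t-\y^{t'}$. Consider a segment of that copy in row $I$, with stored values $\hat s_j$. Let
\[
x_j=\hat s_j-v_j(\bh),\qquad w=\min_jx_j,\qquad\xi=w-u_I(\bh).
\]
For $e=(I,j)$ we have
\[
|(x_j-w)+\xi-s_e(\y^t)|\le\epsilon_{i+1}s_e(\y^{t'})\le\epsilon_{i+1}2^{2^i}s_e(\y^t)\le\frac{\epsilon_i}4s_e(\y^t).
\]
Taking a minimizing $j$ shows that $\xi$ is positive and within a factor $2$ of a slack. Round $\xi$ to an $i$-float $\hat\xi$, and then round each $(x_j-w)+\hat\xi$ to an $i$-float. Both summands are nonnegative. So the total relative error is at most $(1+\epsilon_i/4)^3-1\le\epsilon_i$, as claimed.

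The number $w$ depends only on the position and the old word. The new values depend only on the position, the old word and $\hat\xi$. We tabulate both maps in $O^*(MN^{2\varepsilon})$ operations. Each segment is then converted in $O(1)$ operations. If $b_i=2b_{i+1}$, we concatenate the results in pairs.

The tables and the numbers $u_I,v_j$ cost $O^*(N^{2/3})$ in all. The remaining cost is of order
\[
\sum_{i=0}^m\Bigl(1+\frac L{2^i}\Bigr)\frac{N\max(2^i,\lambda)}{2^m}=O\Bigl(N+\frac{NL(\lambda+m)}{2^m}\Bigr).
\]
This is \eqref{bound}, since $m\le\log\log N\le2\log L$. Finally let $r_e$ be three times the value in copy $0$. As $\epsilon_0=1/8$, we get \eqref{re}.
\end{proof}

\subsection{The mixing problem}
Fix $\beta\in[0,2d]$, a point $\y=\y^t$ as in Lemma \ref{pack}, and its numbers $r_e$. Let $F$ be the set of segments, so that $|F|=O(N\log L/\log N)$. For $f\in F$ and $\z\in\Y$ put
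\[
\sigma_f(\z)=\min_{e\in f}\bigl(r_e-\langle\ba_e,\z-\y\rangle\bigr),\qquad\rho_f=\min_{e\in f}r_e\ge2\eta .
\]
The expression under the first minimum equals $r_e-s_e(\y)+s_e(\z)$, and $r_e-s_e(\y)\ge\eta$. Hence $|\sigma_f(\z)|\le12d$, and
\begin{equation}\label{valid}
s_e(\z)\ge-\eta\ \text{ for all }e\in f\quad\Longrightarrow\quad\sigma_f(\z)\ge0 .
\end{equation}
Put $\alpha_*=\eta/(12d)$, so that $\alpha_*|\sigma_f(\z)|\le\eta$.

For points $\z_i\in\Y$ and weights $\alpha_i\ge0$ with $A=\sum_i\alpha_i\le1$ define
\begin{equation}\label{S}
S_f=\rho_f+\sum_i\alpha_i\sigma_f(\z_i).
\end{equation}
The \emph{type} $J(f)$ of a segment consists of its position and its word. Let $I(f)$ be its row. Both $\rho_f$ and $\sigma_f(\z)+u_{I(f)}(\z-\y)$ depend on $f$ only through its type. Therefore
\begin{equation}\label{pot}
S_f=\Phi_{J(f)}-\Psi_{I(f)} .
\end{equation}
We store only $\Phi$ and $\Psi$. There are at most $MN^\varepsilon$ types. So adding a term to \eqref{S} takes $O(N^{2/3})$ operations, and evaluating one $S_f$ takes $O(1)$.

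\begin{theorem}\label{mix}
In each of the cases {\upshape(I)--(III)} one can find points $\z_i\in\Y$ with $\langle\bp,\z_i\rangle\ge\beta$, and weights $\alpha_i\ge0$ with $A\le1$, such that $S_f\ge0$ for all $f\in F$. If $A<1$ one also finds a certificate. The number of operations is
\begin{equation}\label{mixcost}
O\Bigl(\sum_{f\in F}\bigl(1+\log^+(S_f/\rho_f)\bigr)\Bigr)+O^*(N^{1-\varepsilon/2}).
\end{equation}
In cases {\upshape(I)} and {\upshape(II)} the algorithm is deterministic. In case {\upshape(III)} the expected cost is bounded by the expectation of \eqref{mixcost}.
\end{theorem}

The next two subsections prove the deterministic cases. Case (III) is proved in Appendix \ref{app}.

\subsection{Guards}\label{subsec:guards}
We build the sum \eqref{S} in small steps, and now write $S^t_f$ for its value after $t$ steps. The \emph{drop} of $f$ on a time interval is the maximum of $S_f^{t'}-S_f^{t''}$ over $t'\le t''$ in that interval. It is subadditive under concatenation of intervals. Let $H$ be the least integer with $40^{10H}\ge N^\varepsilon$.

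A \emph{guard} consists of a segment $f$, a parameter $\theta>0$, a level in $\{0,\dots,H\}$ and a creation time $t_0$. It is \emph{live} until it is \emph{released}. It may be released at time $t$ only if $S_f^t-S_f^{t_0}\ge\theta$. We shall ensure that the drop of $f$ during the life of the guard is at most $10\theta$.

A \emph{chain} is a sequence of guards on one segment, each created when the preceding one is released. Guards arise in two ways.
\begin{itemize}
\item Every segment carries a chain of guards of level $0$, from time $0$ on. The parameter of such a guard is the largest power of two not exceeding $S_f^{t_0}/20$.
\item A live guard of level $i<H$ with parameter $\theta$ may receive one \emph{escort}. This is a chain of $440$ guards of level $i+1$ on the same segment, with parameter $\theta/40$. The escort continues even if its owner is released. It \emph{ends} when its last guard is released. By then $S_f$ has grown by at least $11\theta$ since the escort began.
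\end{itemize}
At each level only $O(L)$ different parameters occur.

Some guards are declared \emph{explicit}. They are never released, and the entries of their segments are put in a set $W$, which is initially empty. All guards of level $H$ are explicit.

\smallskip\noindent\emph{Arranging new guards.}
Cut the positions into \emph{blocks} of $\lceil N^\varepsilon\rceil$ consecutive positions, the last one possibly smaller. A \emph{cell} is the set of segments of one row in one block. Consider the guards created at the same time $t_0$, with the same level $i<H$ and the same parameter $\theta$.

Within each cell, group these guards into ordered $B$-tuples, called \emph{stars}. Fewer than $B$ guards per cell are left over, and we make them explicit. The stars with the same $B$-tuple of types form a \emph{family}. From each family discard fewer than $B^k$ stars, making their guards explicit, so that its size becomes divisible by $B^k$.

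Now assign a tuple in $[B]^k$ to each star of the family, using all tuples equally often. The indices in this tuple are the \emph{leaders} of the star. The guards with these indices receive escorts at once.

\smallskip\noindent\emph{Updating a family.}
For a star on the segments $f_1,\dots,f_B$ write $x_j=S^t_{f_j}-S^{t_0}_{f_j}$. By \eqref{pot}, the differences $x_j-x_{j'}$ are the same for all stars of a family. The family keeps a set $R$, initially $[B]$. After each step, as long as $R\ne\emptyset$ and $\max_Rx_j-\min_Rx_j>4\theta$, we do the following, with ties broken by index.
\begin{itemize}
\item If $|R|=k$, set $R=\emptyset$.
\item Otherwise let $Z$ consist of the $k$ indices of $R$ with the smallest $x_j$, and put $\mu=\max_Zx_j$. If $\max_Rx_j>\mu+2\theta$, delete a maximizing index from $R$. We call this an \emph{upper deletion}. If not, then $\min_Rx_j<\mu-2\theta$, and we delete a minimizing index. We call this a \emph{lower deletion}.
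\end{itemize}
These rules use only differences, so they are applied once for the whole family.

\smallskip\noindent\emph{Inspecting a star.}
First release each live guard of the star with $x_j\ge\theta$. Call the guard with index $j$ \emph{covered} if $R$ contains both $j$ and a leader of the star. Then give an escort to each live guard that has none and is not covered.

\smallskip\noindent\textbf{Mixing Algorithm.}
Put $\zeta=40^{-H}/42$. Start with $A=0$ and create the first guards of level $0$. Repeat the following until $A=1$.
\begin{enumerate}[\upshape 1.]
\item For $i=0,\dots,H$ in turn, arrange the new guards of level $i$.
\item If there is no current point $\z$, or if $\z$ is not a proposal for $W$, ask for a proposal for $W$. Use Lemma \ref{sparse}(a) in case (I) and Lemma \ref{sparse}(b) in case (II). If the answer is a certificate, stop.
\item Let $\bar\alpha$ be the weight given to $\z$ since it was proposed. Increase this weight by $\min\bigl(1-A,\ \zeta\max(\alpha_*,\bar\alpha)\bigr)$, and increase $t$ by one.
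\item Update all families. For $i=H-1,\dots,0$ in turn, inspect the stars of level $i$ whose set $R$ has changed or one of whose escorts has just ended.
\end{enumerate}

\subsection{Estimates for the guards}
We shall use the following observation twice.
\begin{quote}
$(*)$ If the escort of a leader $\ell$ ends while $\ell\in R$, then all live guards of that star with index in $R$ are released at that time.
\end{quote}
Indeed, then $x_\ell\ge11\theta$, and hence $x_j\ge7\theta$ for all $j\in R$.

\begin{lemma}\label{safe}
During the life of a guard with parameter $\theta$, the time of release included, the drop of its segment is at most $10\theta$. During an escort of this guard the drop is at most $\theta/2$.
\end{lemma}
\begin{proof}
Along a chain the values of $S_f$ at the creation times increase. So if the first assertion holds for the guards of a chain, and their parameters are at most $\theta'$, then the drop during the chain is at most $20\theta'$. In particular, the first assertion at level $i+1$ implies the second at level $i$.

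We use induction on time. Assume the lemma up to time $t$, and consider a guard of level $i$ with parameter $\theta$ that is live at time $t$. We claim that the drop of its segment $f$ on $[0,t]$ is at most $\Gamma_i\theta$, where
\[
\Gamma_0=20,\qquad\Gamma_{i+1}=40(\Gamma_i+1/2).
\]
For $i=0$ this holds because the parameters along the chain of level $0$ do not decrease. For a guard in an escort, split $[0,t]$ at the start of the escort, and apply the claim to the owner on the first part. This proves the claim. Note that $\Gamma_i\le21\cdot40^i$.

Let $\z$ be the point used in step $t+1$, and suppose that $\sigma_f(\z)<0$. Since $\z$ was proposed, $S_f$ has decreased by $\bar\alpha|\sigma_f(\z)|$. So this number is at most $\Gamma_i\theta$. Parameters of level $0$ exceed $\rho_f/40\ge\eta/20$. Thus $\alpha_*|\sigma_f(\z)|\le\eta\le20\cdot40^i\theta$. By the choice of $\zeta$,
\begin{equation}\label{step}
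S_f^{t+1}\ge S_f^t-\theta/2 .
\end{equation}
This is also true if $\sigma_f(\z)\ge0$.

We now prove the first assertion up to time $t+1$, by downward induction on the level. An explicit guard has drop $0$, by item 2 and \eqref{valid}. Consider a guard with index $j$ in a star, live at time $t$. Let $t_1$ be the time at which it received its escort, and let $t_1=t+1$ if it has none yet.

Suppose that $t_1>t_0$. At time $t_1-1$ the guard was live and covered, so $R$ contained $j$ and a leader $\ell$. As $R$ only shrinks, $|x_j-x_\ell|\le4\theta$ throughout $[t_0,t_1-1]$. By $(*)$, the escort of $\ell$ had not ended. So the drop of $f_j$ on this interval is at most $8\theta+\theta/2$. By \eqref{step} at time $t_1-1$, the drop on $[t_0,t_1]$ is at most $9\theta$. This bound is trivial if $t_1=t_0$.

The escort adds at most $\theta/2$ to the drop. When it ends, $x_j\ge11\theta-9\theta>\theta$, so the guard does not outlive it. This completes the induction.
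\end{proof}

\begin{lemma}\label{count}
Let $g_i$ be the number of guards of level $i$ created during the algorithm. Then $g_{i+1}\le40^{-10}g_i$.
\end{lemma}
\begin{proof}
Fix a family and consider its whole history. List the following subsets of $[B]$:
\begin{itemize}
\item the set $Z$ of each upper deletion;
\item the indices of the first $k$ lower deletions, if there are that many;
\item the last nonempty value of $R$.
\end{itemize}
There are at most $B$ such sets, each of size at least $k$. They are the same for all stars of the family. Call a star \emph{good} if each listed set contains one of its leaders. All tuples in $[B]^k$ are used equally often. So the proportion of stars that are not good is at most $B(1-k/B)^k\le B\exp(-B^{1/3})$.

We claim that a good star has at most $3k$ escorts. At most $k$ of them belong to leaders. The set $R$ contains a leader as long as it is nonempty. So any other guard can receive an escort only at the time when its index leaves $R$, and only if $x_j<\theta$ at that time. By $(*)$ we may ignore all times after the escort of a leader in $R$ has ended. At the remaining times Lemma \ref{safe} gives $x_\ell\ge-\theta/2$ for every leader $\ell$ that is in $R$ when the update begins.

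At an upper deletion $Z$ contains a leader. Hence $\mu\ge-\theta/2$, and the deleted index has $x_j>\theta$. So upper deletions cause no escorts.

Suppose that some lower deletion removes a leader $\ell$. The first such deletion is preceded by fewer than $k$ lower deletions. At that moment every $j\in R\setminus Z$ has $x_j\ge\mu>x_\ell+2\theta>\theta$, so these guards receive no further escorts. Thus only the earlier lower deletions and the indices in $Z$ can cause escorts.

If no lower deletion removes a leader, then there are fewer than $k$ lower deletions. Only these, and the $k$ indices lost when $R$ is emptied, can cause escorts. The claim follows in both cases.

The average number of escorts per star is therefore at most $3k+B^2\exp(-B^{1/3})\le4k$. There are at most $g_i/B$ stars of level $i$. Hence $g_{i+1}\le440\cdot4k\,g_i/B=40^{-10}g_i$, by \eqref{const}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mix} in cases {\upshape(I)} and {\upshape(II)}]
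By Lemma \ref{safe}, during the life of a guard of level $0$ we have $S_f\ge S_f^{t_0}/2\ge\rho_f/2>0$. From one creation time of level $0$ to the next, $S_f$ grows by a factor of at least $41/40$. So $g_0$ is bounded by the first term of \eqref{mixcost}. In particular $g_0=O(NL)$. By Lemma \ref{count} there are at most $2g_0$ guards in all, and $g_H=O^*(N^{1-\varepsilon})$.

Let $T$ be the number of steps, and note that $1/\zeta=O(N^{\varepsilon/10})$. In case (I) we have $T\le\lceil1/(\zeta\alpha_*)\rceil$, and $\eta^{-5}\le N^{\varepsilon/10}$ because $\kappa$ is small. Hence $T\eta^{-4}=O^*(N^{\varepsilon/5})$. In case (II) there are $O^*(n)$ proposals, each used for $O(L/\zeta)$ steps, and $n\le N^{\varepsilon/10}$. In both cases $T=O^*(N^{\varepsilon/5})$.

There are $O(N^{1-\varepsilon})$ cells. The number of $B$-tuples of types from a common block is at most $M(2N^{2\varepsilon})^B=O(N^{3/4})$. So each step creates $O^*(N^{3/4})$ families and leaves over $O^*(N^{1-\varepsilon})$ guards. It follows that $|W|=O^*(N^{1-4\varepsilon/5})$.

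We arrange new guards by means of tables indexed by cells, tuples of types and parameters. This costs $O(1)$ per guard and $O^*(N^{1-\varepsilon})$ per step. A star is inspected at most $2B$ times, so inspections also cost $O(1)$ per guard. Updating $\Phi$, $\Psi$ and all families, and testing $\z$ against $W$, costs $O^*(N^{1-4\varepsilon/5})$ per step, hence $O^*(N^{1-3\varepsilon/5})$ in all. The calls to Lemma \ref{sparse} obey the same total bound. This proves \eqref{mixcost}.
\end{proof}

\subsection{Approximating TOT}
\begin{theorem}\label{main}
There are absolute constants $\kappa>0$ and $d_0$ with the following property. Let $n,d\ge2$, let $\cC\in\otimes^d\R^n$, and let $\bp_1,\dots,\bp_d$ be probability vectors. Let $0<\delta\le\omega/4$ and $L=\log(\omega/\delta)$. In each of the cases {\upshape(I)--(III)} one can find $\cB\in\rU(P)$ with $\langle\cC,\cB\rangle\le\tau(\cC,P)+\delta$ in
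\[
O\Bigl(n^d\Bigl(1+\frac{L\log L}{d\log n}\Bigr)\Bigr)
\]
operations, with an absolute implied constant. The algorithm is deterministic in cases {\upshape(I)} and {\upshape(II)}. In case {\upshape(III)} it is always correct and the bound holds in expectation.
\end{theorem}
\begin{proof}
Normalize as in Section \ref{sec:pen}. We keep a point $\y\in\Y$ with positive slacks and a tensor $\cX\ge0$, starting from $\y=\0$ and $\cX=0$. The gap $\gamma=G(\cX)-\langle\bp,\y\rangle$ is initially $2d$. While $\gamma>\delta$ we perform the following \emph{phase}.

Obtain the numbers $r_e$ from Lemma \ref{pack}. Apply Theorem \ref{mix} with $\beta=\langle\bp,\y\rangle+\gamma/2$. Replace $\y$ by
\[
\y'=\y+\frac1{16}\bh,\qquad\bh=\sum_i\alpha_i(\z_i-\y).
\]
If $A<1$, also replace $\cX$ by the certificate.

By convexity $\y'\in\Y$. For $e\in f$, \eqref{S} and \eqref{re} give
\[
0\le S_f\le(1+A)r_e-\langle\ba_e,\bh\rangle\le8s_e(\y)-\langle\ba_e,\bh\rangle .
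\]
Therefore
\begin{equation}\label{key}
s_e(\y')\ge\frac12s_e(\y)+\frac1{16}S_f .
\end{equation}
In particular, the hypothesis of Lemma \ref{pack} on the slacks is preserved.

Next, $\langle\bp,\y'\rangle\ge\langle\bp,\y\rangle+A\gamma/32$. If $A<1$, the new value of $G(\cX)$ is at most $\beta+\eta\le\langle\bp,\y\rangle+3\gamma/4$. Thus $\langle\bp,\y\rangle$ never decreases and $G(\cX)$ never increases, so $\beta$ stays in $[0,2d]$. Each phase multiplies $\gamma$ by at most $31/32$. As $2d(31/32)^{64L}\le2^{-L}$, there are at most $64L$ phases. After the last one, Lemma \ref{round} gives $\cB\in\rU(P)$ with
\[
\langle\cC,\cB\rangle\le G(\cX)\le\langle\bp,\y\rangle+\delta\le\tau(\cC,P)+\delta .
\]

It remains to sum \eqref{mixcost} over the phases. Let $\mu_f(\y)=\min_{e\in f}s_e(\y)$. Since $\rho_f\ge2\mu_f(\y)$, inequality \eqref{key} yields
\[
\log^+\frac{S_f}{\rho_f}\le3+\log\frac{\mu_f(\y')}{\mu_f(\y)} .
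\]
The last term telescopes. As $\mu_f(\0)\ge1$ and $\mu_f\le2d+2$, the sum over all phases is $O(L)$ for each $f$. So the phases cost
\[
O(L|F|)+O^*(N^{1-\varepsilon/2})=O\Bigl(\frac{NL\log L}{\log N}+N\Bigr),
\]
provided that $\kappa$ is small enough. Every certificate is supported in a set $W$ of its phase. So evaluating $G$, and the term $O(dm)$ in Lemma \ref{round}, are covered by the bounds for Lemma \ref{sparse}. Adding the cost of Lemma \ref{pack} completes the proof.
\end{proof}

\begin{corollary}
Problem \eqref{goal} is solved deterministically in $O(n^d)$ operations, for all $n,d\ge2$ and all $\delta\ge\omega N^{-1/\log\log N}$.
\end{corollary}
\begin{proof}
For large $N$ apply case (I) with $L=\log N/\log\log N$.
\end{proof}

\subsection{A lower bound}
Writing a dense coupling takes $N$ operations. The next theorem shows that a shorter output does not help. It removes the factor $\log^2n$ from the classical query bound of \cite{ASA26}.

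\begin{theorem}\label{lower}
Let $n^{d-1}\ge4$ and $\delta\le1/(32d)$, and let all $\bp_j$ be uniform. Suppose that for each $\cC$ with entries in $\{0,1\}$ a randomized algorithm solves \eqref{goal} with probability at least $2/3$ and reads at most $q$ entries in expectation. Then $q\ge N/6$.
\end{theorem}
\begin{proof}
Treat an output outside $\rU(P)$ as the zero tensor. Let $m=\lceil n/(4d)\rceil$. Choose independent uniform entries $e_1,\dots,e_m$. Give them cost $0$, and give all other entries cost $1$.

With probability at least $1-(m-1)d/n\ge3/4$, the entry $e_i$ shares no coordinate with the other chosen entries. Some coupling gives mass $1/n$ to every such $e_i$. So the expectation of $1-\tau(\cC,P)$ is at least $3m/(4n)$. As $\delta\le m/(8n)$, the expected mass of the output on the zero entries is at least $\frac23(\frac34-\frac18)\frac mn=\frac{5m}{12n}$.

Now run the algorithm, with the same coins, on the instance defined without $e_i$. This run is independent of $e_i$. So it reads $e_i$ with probability at most $q/N$, and its expected mass on $e_i$ is at most $1/N$. If it does not read $e_i$, the two runs agree. If it does, the original run still puts mass at most $1/n$ on $e_i$. Hence
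\[
\frac{5m}{12n}\le m\Bigl(\frac q{Nn}+\frac1N\Bigr)\le\frac mn\Bigl(\frac qN+\frac14\Bigr).\qedhere
\]
\end{proof}

\appendix
\section{Randomized mixing}\label{app}
In this appendix $d\ge5$, so $n\le N^{1/5}$ and $nM\le N^{2/3}$. Cells are defined as in Subsection \ref{subsec:guards}, but with blocks of $\lceil N^{0.31}\rceil$ positions. There are $O(N^{0.69})$ cells and $O(MN^{0.32})$ pairs of types from a common block. The random centres below are modelled on the spanners of Baswana and Sen \cite{BS07}. The sampling of constraints follows Clarkson \cite{Cla95}.

\begin{lemma}\label{monitor}
Let $S^0=\rho$, and let $S^1,S^2,\dots$ be at most $T$ vectors of the form \eqref{S}. Suppose that they are fixed in advance and revealed one at a time through \eqref{pot}. Assume that at each time at most $K$ segments have $S^t_f<\rho_f$. Let $V$ be the sum over $f$ of the total variation of $t\mapsto\log\max(S_f^t,\rho_f/2)$. Then one can list at each time all $f$ with $S_f^t<\rho_f/2$, at expected total cost
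\[
O(|F|+V+TK)+O^*(T^{3/2}N^{0.69}+TMN^{0.32}).
\]
\end{lemma}
\begin{proof}
Each segment is either \emph{loose} or a member of a \emph{cluster}. Initially all are loose. A cluster formed at time $t_0$ consists of segments of one cell with $S_f^{t_0}\ge\rho_f$ and $16\theta\le S_f^{t_0}<32\theta$, where $\theta$ is a power of two. Its \emph{centre} $f_0$ is a uniformly random member.

Every other member $f$ is filed under the key $(J(f),J(f_0),\theta)$. The difference $\Delta^t=S_f^t-S_{f_0}^t$ depends only on this key. Under each key we keep \emph{buckets}, each marked with a real number. The segment $f$ joins a bucket whose mark is within $\theta$ of $\Delta^{t_0}$. If there is none, it opens a bucket with mark $\Delta^{t_0}$.

A cluster formed at a time not divisible by $\lceil\sqrt T\rceil$ \emph{expires} at the next multiple of $\lceil\sqrt T\rceil$. Other clusters do not expire. At each time $t\ge0$ we do the following. Segments that leave a cluster leave their buckets and become loose.
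\begin{enumerate}[\upshape 1.]
\item Dissolve each cluster with $|S^t_{f_0}-S_{f_0}^{t_0}|>\theta$.
\item Dissolve each remaining cluster that expires at time $t$.
\item Delete each bucket whose mark differs from $\Delta^t$ by more than $3\theta$, and remove its segments from their clusters.
\item Evaluate all loose segments, and list those with $S_f^t<\rho_f/2$. Put those with $S_f^t\ge\rho_f$ into new clusters, one for each cell and each $\theta$ that occurs.
\end{enumerate}
A member that survives items 1--3 has $|S_f^t-S_f^{t_0}|\le5\theta<S_f^{t_0}/2$. So the list is complete.

The marks under one key are more than $\theta$ apart and lie within $3\theta$ of $\Delta^t$. Hence there are at most seven of them. For each cell and each $\theta$ there are $O(\sqrt T)$ clusters at any time. So scanning the buckets and centres is covered by the $O^*$ term. The remaining cost is $O(|F|+TK+E)$, where $E$ is the number of memberships of segments in clusters.

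Let $E_i$ count the memberships ended by item $i$. Then $E\le|F|+E_1+E_2+E_3$. After item 2 a segment either stays loose or joins a cluster that does not expire. Hence $E_2\le TK+|F|+E_1+E_3$.

Call a membership \emph{active} if $|S_f^t-S_f^{t_0}|>\theta$ at some time during it, its last time included. An active membership contributes at least $\log(33/32)$ to $V$. So there are $O(V)$ of them. A membership ended by item 3 is active, since $\Delta^t$ has moved by more than $2\theta$ and the centre by at most $\theta$. Thus $E_3=O(V)$.

To estimate $E_1$, consider a cluster with $m$ members, and condition on everything before its centre is drawn. For a member $f$ let $t_f$ be the first time after $t_0$, and not after the expiry, at which $|S_f^t-S_f^{t_0}|>\theta$. Put $t_f=\infty$ if there is no such time. These times do not depend on the centre. Suppose that $m'$ of them are finite.

Item 1 dissolves the cluster with probability $m'/m$. So its expected contribution to $E_1$ is at most $m'$. On the other hand, the membership of $f$ is active if $t_f$ is finite and $t_f\le t_{f_0}$. The expected number of such $f$ is at least $\sum_{i=1}^{m'}(m-i+1)/m\ge m'/2$. Summing over the clusters shows that $E_1$ has expectation $O(V)$.
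\end{proof}

\begin{proof}[Proof of Theorem \ref{mix} in case {\upshape(III)}]
Start with $A=0$, and let $W$ consist of $\lceil N^{3/4}\rceil$ independent uniform entries. While $A<1$, ask Lemma \ref{sparse}(b) for a proposal $\z$ for $W$, and stop if the answer is a certificate.

Then make \emph{trials} with $\alpha=\min(2^i\alpha_*,1-A)$ for $i=0,1,\dots$. A trial lists all $f$ with $S_f+\alpha\sigma_f(\z)<\rho_f/2$ and adds their entries to $W$. It \emph{fails} if one of these numbers is negative. End the trials after the first failure or after $\alpha=1-A$. Give $\z$ the weight of the last successful trial.

Before each proposal all $S_f$ are nonnegative, and $S_f\ge\rho_f/2$ unless $f\subset W$. By \eqref{valid} and the inequality $\alpha_*|\sigma_f|\le\rho_f/2$, the first trial succeeds. So this invariant is preserved. A failed trial adds to $W$ a segment with $\sigma_f(\z)<0$. Thus the assumption of Lemma \ref{sparse}(b) holds. There are $O^*(n)$ proposals and $T=O^*(n)$ trials, and the output has the required properties.

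We carry out the trials by Lemma \ref{monitor}, and we pass $W$ to Lemma \ref{sparse}(b) in sorted order. The listed sets do not depend on the random centres. So, given the initial sample, the sequence of trial vectors is fixed in advance.

The sets $\{e:s_e(\z)<-\eta\}$, $\z\in\R^D$, are cut out by homogeneous halfspaces in $\R^{D+1}$. By Sauer's lemma there are at most $(N+1)^{D+1}\le N^{2D}$ of them. Hence, with probability at least $1-N^{-D}$, the sample meets all those of size greater than $3DN^{1/4}\ln N$. If this event fails the cost is $O^*(N^2)$, which is negligible in expectation. Assume that it holds.

Call $f$ \emph{bad} if $\sigma_f(\z)<0$ for some proposal $\z$. By \eqref{valid} the number of bad segments is at most $K=O^*(n^2N^{1/4})=O^*(N^{0.65})$. Only bad segments fall below $\rho_f$. Therefore $|W|=O^*(N^{3/4})$. The bad segments contribute $O^*(TK)=O^*(N^{0.85})$ to $V$.

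Suppose that $f$ is not bad. Its values in the successful trials are nondecreasing, from $\rho_f$ to the final $S_f$. Consider a proposal that raises the value from $S$ to $S'$, and whose failed trial has the value $S''$. Then $S'\le S''\le2S'-S\le S'^2/S$. So this trial adds at most $2\log(S'/S)$ to the variation. Hence $f$ contributes at most $3\log(S_f/\rho_f)$ to $V$.

The $O^*$ term of Lemma \ref{monitor} is $O^*(N^{0.99})$. Lemma \ref{sparse}(b), the sorting of $W$ and the updates of $\Phi$ and $\Psi$ cost $O^*(N^{0.95})$. This proves \eqref{mixcost} in expectation.
\end{proof}
\end{document}
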